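\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Harder to Pin: The Optimal Success Probability of\\
Targeted Displacement of Multi-Bit LLM Watermarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who controls a few accounts of a multi-bit LLM watermark can try to make the decoder read somebody else's identifier.
Batorski, Spurek and Swoboda bound the success probability by $1/N$, where $N$ counts the messages that the accounts cannot distinguish from the target.
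We determine the optimal bound in their ideal-key model.
It is $1/N$ times one factor for each class of message positions that the accounts cannot separate.
If a class has $k$ positions and the target differs from an account in $a$ of them, the factor has order $(1+b(b-1)/k)^{-1/2}$, where $b=\min(a,k-a)$.
We also find its exact asymptotics as $k\to\infty$, uniformly in $a$.
The bound covers likelihood and majority decoding, and for large vocabularies a new attack on the majority decoder comes arbitrarily close to it.
The earlier bound is tight exactly when $b\le1$ in every class, and it can be too large by a factor exponential in the message length $L$.
With one account and a target at Hamming distance $L/2$, the optimum is asymptotically between $1.8$ and $2.3$ times the chance rate $2^{-L}$, whereas the earlier bound allows $\sqrt{\pi L/2}$ times that rate.
\end{abstract}

\section{Introduction}

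A multi-bit watermark ties generated text to the account that asked for it \citep{yoo2024}.
Such an attribution is only as trustworthy as it is hard to forge.
\citet{bss2026} showed that colluding accounts can learn enough about their green lists to write text that decodes to a chosen message $m'$, an attack they named \emph{targeted displacement}.
Their main theorem limits every such attack.
The accounts divide the $L$ message positions into \emph{twin classes} $T$, inside which they cannot tell positions apart.
If the target differs from the first account in $a_T$ positions of class $T$, then
\begin{equation}
 \Pr[\text{the decoder outputs }m']\le\frac1N,
 \qquad N:=\prod_T\binom{|T|}{a_T}.
 \label{eq:old}
\end{equation}
Their attack comes with a guarantee when $N=1$, but its certificate is zero whenever $N>1$.
So for the targets that \eqref{eq:old} protects, the true level of protection was left open.

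We settle this question.
A successful text must make the decoder flip the right \emph{number} of bits in each class, and the flips must fall on the right \emph{positions}.
Bound \eqref{eq:old} accounts only for the second requirement.
The first has a cost too, because the key scatters the contexts of the text independently over the positions.
The attacker can give each context any number of votes of either sign, and could hope to choose them so that the fluctuations cancel.
We show how far this is possible, for texts of any length.

The paper makes three contributions.
\begin{itemize}
\item We identify the optimal success probability as $1/N$ times a product of extremal balls-in-bins probabilities, and give an attack that approaches it (Theorem~\ref{thm:opt}).
\item We bound each factor from both sides with explicit constants (Theorem~\ref{thm:two}). This strictly improves \eqref{eq:old} for every target at which \eqref{eq:old} is not tight.
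\item We determine each factor up to $1+o(1)$ as the class grows, uniformly in the target (Theorem~\ref{thm:asym}). The answer is governed by the distance from a Bernoulli law to the infinitely divisible laws.
\end{itemize}

\section{Related Work}

\paragraph{Multi-bit watermarks.}
Green lists were introduced by \citet{kirchenbauer2023}.
The position--color construction studied here is binary MPAC \citep{yoo2024}.
Recent theory treats optimal decoding error under false-alarm constraints \citep{huang2026} and the amount of text needed for attribution \citep{li2026}.
\citet{lin2026} prevent forgery by building watermarks from signatures.
These results do not quantify forgery against the position--color construction.

\paragraph{Attacks on watermarks.}
\citet{jovanovic2024} learn green lists from queries in order to spoof a zero-bit watermark.
The closest work is \citet{bss2026}.
We take from it the threat model, the recovery of green lists, twin classes, and the observation that the hidden positions remain independent and uniform within their classes.
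To our knowledge, \eqref{eq:old} is the best earlier upper bound for this problem.

\paragraph{Occupancy and Boolean functions.}
\citet{hwang2008} prove a local limit theorem for the number of occupied bins whenever its variance diverges.
They also note that this variance is that of the residual of a linear regression.
We need a version for equiprobable bins and arbitrary signed weights, and prove it by a different method.
Our use of Fourier expansions under negative correlation follows \citet{kalai2002}.
Lemmas~\ref{lem:trig} and~\ref{lem:heavy} belong to the family of the theorem of \citet{fkn2002}.
In particular, \citet{filmus2016} showed that a nearly affine Boolean function on a very biased cube is, up to negation, close to a disjunction.
Our conditioning on unions of bins is a relative of his random subcube argument.
We prove the versions we need because we require explicit or sharp constants.
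Bounding point probabilities through the characteristic function is the classical method of \citet{esseen1968}.

\section{Method}

\paragraph{Watermark.}
The vocabulary $\mathcal V$ has even size, and the context of a token is the string of the $\ell\ge1$ tokens before it.
The key $K$ gives each context $c$ a position $J_K(c)\in[L]$ and a coloring $C_K(c,\cdot)\colon\mathcal V\to\{0,1\}$ with two equal halves.
Generation under $m\in\{0,1\}^L$ modifies the next-token distribution by a public rule that sees the key only through the green list
\[
 G_K^m(c)=\{v:C_K(c,v)=m_{J_K(c)}\}.
\]

\paragraph{Accounts and twin classes.}
The attacker holds accounts with known messages $M=(m^{(1)},\dots,m^{(n)})$, whose green lists we write as $G_i(c)$.
Two positions are twins if the vector $(m_j^{(i)}\oplus m_j^{(1)})_{i\le n}$ is the same at both.
Let $\mathcal T$ be the set of twin classes and $T(c)$ the class of $J_K(c)$.
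Checking which $G_i(c)$ equal $G_1(c)$ reveals $T(c)$.
For a target $m'$ put
\[
 a_T=\#\{j\in T:m'_j\ne m_j^{(1)}\},\qquad
 b_T=\min(a_T,|T|-a_T).
\]

\paragraph{Assumptions.}
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item \textbf{Ideal key.} All positions and colorings are independent and uniform.
\item \textbf{Controlled observations.} The attacker's observation $O$, including any source text, and its private randomness are jointly independent of $K$ given the table $\Gamma=(G_i(c))_{i,c}$. The attack outputs a finite text $A(O)$.
\item \textbf{Additive decoder.} There are real scores $\psi_z(c,G)$, not depending on the key, such that $D_K(z)$ is a uniformly chosen maximizer of $\sum_c\psi_z(c,G_K^m(c))$ over $m\in\{0,1\}^L$.
\end{enumerate}
This is the concrete model of \citet{bss2026}.
(H1) is the key distribution for which they verify their symmetry assumption.
(H2) allows unlimited adaptive queries to the accounts, for samples or for full distributions.
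(H3) covers both of their decoders.
For the \emph{likelihood decoder} with a logit bias, $\psi_z(c,G)$ is the log-probability, under green list $G$, of the tokens that follow $c$ in $z$.
For the \emph{majority decoder} it is the number of distinct tokens of $G$ that follow $c$.
Our upper bounds also hold if the decoder may abstain, for instance on ties, since this only lowers the success probability.

\paragraph{Balls and bins.}
Take a finite list of real weights $w=(w_i)$.
Throw one ball of each weight into $k$ bins, independently and uniformly.
Let $X$ be the number of bins with positive total weight, and define
\begin{equation}
 \omega(k,a):=\sup_w\Pr[X=a],
 \qquad
 P^\star(M,m'):=\frac1N\prod_{T\in\mathcal T}\omega(|T|,a_T).
 \label{eq:omega}
\end{equation}
The supremum ranges over lists of every length.

\subsection{Attack}
\label{sec:attack}

The attack uses contexts as balls and the positions of a twin class as bins.
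For each class $T$ it picks integer weights that nearly attain $\omega(|T|,a_T)$.
For each weight $w_i$ it finds a separate context $c_i$ of that class.
It then writes $c_i$ a total of $Q|w_i|$ times, for a large integer $Q$, each time followed by a new token.
These tokens lie outside $G_1(c_i)$ if $w_i>0$ and inside it if $w_i<0$.
The intended votes have size of order $Q$, while the incidental contexts of the text add noise of order $\sqrt Q$.
Like the attack of \citet{bss2026}, this needs only the green lists of the controlled accounts.

\subsection{Certification}

\paragraph{The optimal bound.}
No other attack does better than the limit of this one.

\begin{theorem}[Optimal targeting probability]
\label{thm:opt}
Under (H1)--(H3), every attack satisfies, for every target $m'$ and almost surely in $O$,
\[
 \Pr[D_K(A(O))=m'\mid O]\le P^\star(M,m').
\]
Conversely, let $\eta>0$ and let $|\mathcal V|$ be large enough in terms of $L$, $\ell$ and $\eta$.
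Against the majority decoder, the attack of Section~\ref{sec:attack} succeeds with probability at least $(1-\eta)P^\star(M,m')$.
\end{theorem}

Appendix~\ref{app:opt} contains the proof.
The trivial estimate $\omega\le1$ recovers \eqref{eq:old}.
The next theorem gives the true order of $\omega$.

\begin{theorem}[Improved targeting bound]
\label{thm:two}
Let $k\ge1$ and $0\le a\le k$, and put $b=\min(a,k-a)$ and $\nu=b(b-1)/k$. Then
\[
 (1+24\nu)^{-1/2}\le\omega(k,a)\le(1+\nu/24)^{-1/2}.
\]
Moreover, $\omega(4,2)\le13/14$.
In particular, under (H1)--(H3) every attack satisfies
\begin{equation}
 \Pr[D_K(A(O))=m'\mid O]\le
 \prod_{T\in\mathcal T}\binom{|T|}{a_T}^{-1}
 \Bigl(1+\frac{b_T(b_T-1)}{24|T|}\Bigr)^{-1/2}.
 \label{eq:new}
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:two}, first treats four bins and then shows that blocks of four bins contribute independent fluctuations.

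\paragraph{Exact asymptotics.}
Let $\Pi(\lambda):=\max_{j\ge0}e^{-\lambda}\lambda^j/j!$ be the largest atom of the Poisson law with mean $\lambda$.
Thus $\Pi(0)=1$, and $\Pi(\lambda)\sim(2\pi\lambda)^{-1/2}$ as $\lambda\to\infty$.
For $p\in[0,1]$ define
\begin{equation}
 \sigma(p)^2:=\inf\E(\beta-\xi)^2,
 \label{eq:sigma}
\end{equation}
where the infimum is over all jointly distributed $\beta,\xi$ with $\beta$ Bernoulli$(p)$ and $\xi$ infinitely divisible with finite variance.
So $\sigma(p)$ is the $2$-Wasserstein distance from the Bernoulli law to the infinitely divisible laws.

\begin{theorem}[Asymptotically exact factor]
\label{thm:asym}
As $k\to\infty$, uniformly in $0\le a\le k$,
\[
 \omega(k,a)=(1+o(1))\,\Pi\bigl(k\,\sigma(a/k)^2\bigr).
\]
The function $\sigma$ is continuous, symmetric about $1/2$ and positive on $(0,1)$.
It satisfies $\sigma(p)^2\sim p^2/2$ as $p\to0$, and
$\frac5{23}<\sigma(\frac12)\le\frac12\sqrt{1-\ln2}$.
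\end{theorem}

Appendices~\ref{app:llt}--\ref{app:asym} contain the proof.

\begin{remark}
\citet{bss2026} derive \eqref{eq:old} from symmetry of the key and the decoder alone.
Symmetry alone gives nothing more: a decoder that ignores the text and returns a uniformly random one of the $N$ indistinguishable messages meets their assumptions and attains $1/N$.
Our gain comes from the independence in (H1) and the additivity in (H3).
\end{remark}

\section{Comparison with the Symmetry Bound}

We compare the two bounds analytically.
Part (d) concerns uniformly random targets, which is the setting of the collusion experiments of \citet{bss2026}.

\begin{corollary}
\label{cor}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Tightness.} $P^\star=1/N$ if and only if $b_T\le1$ for every class $T$.
\item \emph{Many small classes.} If $|T|=4$ and $a_T=2$ for all $T$, then $P^\star\le(13/14)^{L/4}/N$.
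\item \emph{One account.} If $n=1$ and $m'$ is at Hamming distance $L/2$ from $m^{(1)}$, then as $L\to\infty$,
\[
 \frac1N\sim\sqrt{\frac{\pi L}2}\,2^{-L},
 \qquad
 P^\star\sim\kappa\,2^{-L},
 \qquad \kappa=\frac1{2\sigma(1/2)}\in(1.8,\,2.3).
\]
\item \emph{Random targets.} For uniform $m'$, the mean of $1/N$ is $2^{-L}\prod_T(|T|+1)$.
The mean of $P^\star$ is $2^{-L}\prod_T\bar\omega(|T|)$, where
\[
 \bar\omega(k):=\sum_{a=0}^k\omega(k,a)\sim\sqrt{k/\pi}\,\ln k.
\]
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}.
A text chosen without any knowledge of the key decodes to $m'$ with probability $2^{-L}$.
By (c), unlimited access to one account improves on this by only a constant factor for such a target.

\section{Conclusion}

The best probability of a targeted displacement is the symmetry bound times the probability of flipping the right number of bits in every twin class.
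We determined the second factor up to absolute constants for each class, and asymptotically exactly for large classes.

\section*{Limitations}

We treat the binary position--color scheme with an ideal key and unbiased tie-breaking.
(H2) excludes texts from accounts with unknown messages, to which \citet{bss2026} extend \eqref{eq:old} under an additional symmetry assumption.
Our attack needs long texts and a large vocabulary, and it does not preserve meaning.
It shows that the bound is optimal among all attacks, the class to which \eqref{eq:old} refers.
Attacks that must preserve meaning may do worse.

The constants in Theorem~\ref{thm:two} are not optimized, so its explicit gain is modest for short messages.
Theorem~\ref{thm:asym} has no error rate, and we have no closed form for $\sigma$.
We conjecture that the Poisson bound \eqref{eq:poisson} is an equality for $p\le1/2$.
That would give $\kappa=(1-\ln2)^{-1/2}$.

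\section*{Ethics Statement}

This is a theoretical study, and no service or user was attacked.
Its upper bounds can help a provider judge how much weight a decoded identifier deserves.
They should not be relied on where (H1)--(H3) fail.

\begin{thebibliography}{99}
\bibitem[Batorski et~al.(2026)]{bss2026}
P.~Batorski, P.~Spurek and P.~Swoboda. 2026. Pin it on anyone: Certified targeted displacement of multi-bit LLM watermarks without the key. arXiv:2610.18359.
\bibitem[Billingsley(1995)]{billingsley1995}
P.~Billingsley. 1995. \emph{Probability and Measure}, 3rd edition. Wiley.
\bibitem[Esseen(1968)]{esseen1968}
C.-G.~Esseen. 1968. On the concentration function of a sum of independent random variables. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 9.
\bibitem[Filmus(2016)]{filmus2016}
Y.~Filmus. 2016. Friedgut--Kalai--Naor theorem for slices of the Boolean cube. \emph{Chicago J. Theoret. Comput. Sci.} arXiv:1410.7834.
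\bibitem[Friedgut et~al.(2002)]{fkn2002}
E.~Friedgut, G.~Kalai and A.~Naor. 2002. Boolean functions whose Fourier transform is concentrated on the first two levels. \emph{Adv. Appl. Math.} 29.
\bibitem[Huang et~al.(2026)]{huang2026}
Y.-S.~Huang, C.~Tian and K.~Narayanan. 2026. Optimal multi-bit generative watermarking schemes under worst-case false-alarm constraints. arXiv:2604.08759.
\bibitem[Hwang and Janson(2008)]{hwang2008}
H.-K.~Hwang and S.~Janson. 2008. Local limit theorems for finite and infinite urn models. \emph{Ann. Probab.} 36, 992--1022.
\bibitem[Jovanovi\'c et~al.(2024)]{jovanovic2024}
N.~Jovanovi\'c, R.~Staab and M.~Vechev. 2024. Watermark stealing in large language models. \emph{ICML}.
\bibitem[Kalai(2002)]{kalai2002}
G.~Kalai. 2002. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. \emph{Adv. Appl. Math.} 29.
\bibitem[Kirchenbauer et~al.(2023)]{kirchenbauer2023}
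J.~Kirchenbauer, J.~Geiping, Y.~Wen, J.~Katz, I.~Miers and T.~Goldstein. 2023. A watermark for large language models. \emph{ICML}.
\bibitem[Le~Cam(1960)]{lecam1960}
L.~Le~Cam. 1960. An approximation theorem for the Poisson binomial distribution. \emph{Pacific J. Math.} 10.
\bibitem[Li et~al.(2026)]{li2026}
X.~Li, Z.~Gao, X.~Feng, J.~Jiang, Y.~Sui and J.~Hu. 2026. Watermark forensics for generative models: An information-theoretic perspective. arXiv:2607.13003.
\bibitem[Lin et~al.(2026)]{lin2026}
H.~Lin, K.~Shahabi and M.~J.~Song. 2026. Unforgeable watermarks for language models via robust signatures. arXiv:2602.15323.
\bibitem[Yoo et~al.(2024)]{yoo2024}
K.~Yoo, W.~Ahn and N.~Kwak. 2024. Advancing beyond identification: Multi-bit watermark for large language models. \emph{NAACL}.
\end{thebibliography}

\appendix

\section{Proof of the optimal targeting probability}
\label{app:opt}

We first show that ties do not affect $\omega$.

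\begin{lemma}
\label{lem:ties}
(a) $\omega(k,a)$ is the supremum, over lists of nonzero integers, of the probability that $a$ bin totals are positive and the other $k-a$ are negative.
Hence $\omega(k,a)=\omega(k,k-a)$.

(b) Suppose each bin with total zero is counted as positive according to an independent fair coin.
Then the count equals $a$ with probability at most $\omega(k,a)$.
\end{lemma}

\begin{proof}
Given a list, take $\alpha>0$ smaller than the absolute value of every nonzero subset sum.
Append $h$ balls with weights in $[-\alpha/h,\alpha/h]$.
They do not change the sign of a nonzero total, and they hit every bin with probability tending to $1$ as $h\to\infty$.

For (a), take the new weights negative, so that they turn zero totals negative.
A small perturbation of all weights preserves the strict signs.
We may therefore take the weights nonzero and rational, and then scale them.
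Negating the weights gives the symmetry.

For (b), draw the new weights independently and uniformly from the interval.
Given an allocation in which the new balls hit every bin, they resolve the zero totals by independent fair signs.
Average over the new weights and let $h\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\textbf{Step 1: condition on the green lists.}
By (H1), $G_1(c)$ is a uniform half of $\mathcal V$, independent of $J_K(c)$.
The tuple $(G_i(c))_i$ determines, and is determined by, the pair $(G_1(c),T(c))$.
So given $\Gamma$, the positions $J_K(c)$ are independent and uniform on $T(c)$.
By (H2), this remains true given $O$ and the attacker's randomness as well.
Under this conditioning the output text $z$ is fixed.

\smallskip\noindent
\textbf{Step 2: reduce to balls and bins.}
Put
\[
 w(c)=\psi_z(c,\mathcal V\setminus G_1(c))-\psi_z(c,G_1(c)),
 \qquad
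 \Delta_j=\sum_{c:J_K(c)=j}w(c).
\]
The weights $w(c)$ are fixed by the conditioning.
The score of $m$ is a constant plus $\sum_j(m_j\oplus m_j^{(1)})\Delta_j$.
The decoder therefore flips bit $j$ of $m^{(1)}$ if $\Delta_j>0$, keeps it if $\Delta_j<0$, and uses an independent fair coin if $\Delta_j=0$.
Different classes are independent.
In class $T$, Lemma~\ref{lem:ties}(b) bounds the probability of exactly $a_T$ flips by $\omega(|T|,a_T)$.
All $\binom{|T|}{a_T}$ placements of these flips are equally likely.
Multiplying over the classes and averaging given $O$ proves the upper bound.

\smallskip\noindent
\textbf{Step 3: build the text.}
Fix $\eta'>0$.
For each class choose a list as in Lemma~\ref{lem:ties}(a) that attains at least $(1-\eta')\omega(|T|,a_T)$.
Let $\|w\|_1$ be the sum of all $|w_i|$ over all these lists.
Fix a set $\mathcal U$ of tokens and inspect only the constant contexts $(u,\dots,u)$ with $u\in\mathcal U$.
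If $\mathcal U$ is large enough, then with probability at least $1-\eta'$ every ball $i$ can be given its own constant context $c_i$ of the correct class.

Assume $|\mathcal V|/2\ge|\mathcal U|+Q\|w\|_1$.
For each $i$ choose $Q|w_i|$ tokens outside $\mathcal U$, from $\mathcal V\setminus G_1(c_i)$ if $w_i>0$ and from $G_1(c_i)$ otherwise.
Use no token twice.
Let $z$ be the concatenation of the strings $c_iv$ over all $i$ and all tokens $v$ chosen for $i$.

\smallskip\noindent
\textbf{Step 4: control the incidental votes.}
A window of length $\ell$ in $z$ is either the context $c_i$ that starts one of these strings, or it contains exactly one chosen token.
Hence $w(c_i)=Qw_i$.
There are at most $\ell Q\|w\|_1$ windows of the second kind.
They are distinct, because each chosen token occurs once, and none of them was inspected.
So given the key on the inspected contexts, their votes have independent fair signs and independent uniform positions.

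Thus $\Delta_j$ equals $Q$ times the total of the balls at $j$, plus a noise term $e_j$, with $\sum_j\E e_j^2\le\ell Q\|w\|_1$.
All $|e_j|$ are below $Q$, except with probability at most $\ell\|w\|_1/Q$.
In that case every nonzero total keeps its sign.
By Step~1 and the equal likelihood of placements, the attack succeeds with probability at least
\[
 (1-\eta')^{L+1}P^\star-\ell\|w\|_1/Q.
\]
Choose $\eta'$ small and then $Q$ large.
For given $L$ there are only finitely many families $(|T|,a_T)_T$, so the required vocabulary size depends only on $L$, $\ell$ and $\eta$.
\end{proof}

\section{Variances of the bin count}
\label{app:var}

\paragraph{Setting.}
Fix $k\ge2$ and a list of weights.
Let $B_j$ be the set of balls in bin $j$ and put $f(B)=\one\{\sum_{i\in B}w_i>0\}$, so that $X=\sum_jf(B_j)$.
Write $\eps=1/k$.
We view $f=f(B_1)$ as a function of the independent Bernoulli$(\eps)$ variables $x_i=\one\{i\in B_1\}$.
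Expand it in the orthonormal basis
$\chi_U=\prod_{i\in U}\bigl((x_i-\eps)/\sqrt{\eps(1-\eps)}\bigr)$,
and let $W_d$ be the sum of the squared coefficients with $|U|=d$.
Put
\[
 \mu=\E f,\qquad \delta^2=\sum_{d\ge2}W_d,\qquad s^2=\Var X,\qquad
 I_i=\E[f\mid x_i=1]-\E[f\mid x_i=0].
\]
Then $\delta$ is the $L^2$ distance from $f$ to the affine functions, and the nearest one is $f_{\rm lin}=\mu+\sum_iI_i(x_i-\eps)$.
Also
\begin{equation}
 W_1=\eps(1-\eps)\sum_iI_i^2=\mu(1-\mu)-\delta^2,
 \qquad
 -\frac{\mu}{1-\eps}\le I_i\le\frac{1-\mu}{1-\eps}.
 \label{eq:basic}
\end{equation}
The inequalities hold because $\mu+(1-\eps)I_i=\E[f\mid x_i=1]$ lies in $[0,1]$.

For $2\le r\le k/2$, form $q=\lfloor k/r\rfloor$ disjoint \emph{blocks} of $r$ bins.
Let $S_g$ be the set of balls in block $g$ and $Y_g$ its number of positive bins.
Let $\mathcal S_r$ record all the $S_g$ and the content of each leftover bin.
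Given $\mathcal S_r$, the balls of each block are independent and uniform on its bins.
So the $Y_g$ are conditionally independent, and
\[
 V_r:=\Var(X\mid\mathcal S_r)=\sum_g\Var(Y_g\mid S_g).
\]

\begin{lemma}
\label{lem:var}
Let $\rho=-1/(k-1)$ and $\gamma=\frac{k-r}{r(k-1)}\le\frac1r$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $|s^2-k\delta^2|\le k\delta^2/(k-1)$.
\item $\E V_r=qr\sum_{d\ge2}W_d\bigl(1+(r-1)\rho^d-r\gamma^d\bigr)$.
\item $\Var V_r\le2r^2s^2$.
\item Given $\mathcal S_2$, each $Y_g$ is a constant plus a Bernoulli variable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The indicators of $i\in B_1$ and $i\in B_2$ have correlation $\rho$, and different balls are independent.
Hence $\Cov(f(B_1),f(B_2))=\sum_{d\ge1}W_d\rho^d$.
This gives $s^2=k\sum_{d\ge1}W_d(1-\rho^{d-1})$, in which the term $d=1$ vanishes.

(b) In the same way, $\Var Y_1=r\sum_{d\ge1}W_d(1+(r-1)\rho^d)$.
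Let bin $1$ belong to block $1$.
Then $\E[x_i-\eps\mid S_1]=(\one\{i\in S_1\}-r\eps)/r$, which has mean zero and variance $\gamma\eps(1-\eps)$.
The $x_i$ are independent given $S_1$, so the functions $\E[\chi_U\mid S_1]$ are orthogonal with squared norms $\gamma^{|U|}$.
Thus $\Var\E[Y_1\mid S_1]=r^2\sum_{d\ge1}W_d\gamma^d$.
Subtract, and note that $1+(r-1)\rho=r\gamma$.

(c) Write $V_r=\sum_gF(S_g)$ with $0\le F\le r^2$.
The indicators of $i\in S_1$ and $i\in S_2$ have correlation $-r/(k-r)$, whose absolute value is at most $1/(q-1)$.
Expanding $F$ as in (a) gives $\Cov(F(S_1),F(S_2))\le\Var F(S_1)/(q-1)$.
Hence $\Var V_r\le2q\,\E F(S_1)^2\le2r^2\,\E V_r\le2r^2s^2$.

(d) If the weights in $S_g$ have a positive sum, then $Y_g\in\{1,2\}$.
Otherwise $Y_g\in\{0,1\}$.
\end{proof}

We will repeatedly use that a Bernoulli variable $\beta$ with variance $u$ satisfies
\begin{equation}
 |\E e^{\mathrm i\theta\beta}|=\bigl(1-2u(1-\cos\theta)\bigr)^{1/2}\le e^{-u(1-\cos\theta)}.
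 \label{eq:bern}
\end{equation}

\begin{lemma}
\label{lem:trig}
We have $\cos(2\pi\delta)\le\exp\bigl(-2\eps(1-\eps)\sum_i\sin^2(\pi I_i)\bigr)$.
If $|I_i|\le\iota$ for all $i$, where $0<\iota\le1$, then
\[
 \cos(2\pi\delta)\le\exp\bigl(-2W_1\sin^2(\pi\iota)/\iota^2\bigr).
\]
\end{lemma}

\begin{proof}
Since $f$ takes integer values, $\E\dist(f_{\rm lin},\mathbb Z)^2\le\delta^2\le1/4$.
The function $\sin(x)/x$ decreases on $(0,\pi]$, so $y\mapsto\cos(2\pi\sqrt y)$ is convex and decreasing on $[0,1/4]$.
Jensen's inequality gives
\[
 \cos(2\pi\delta)\le\E\cos(2\pi f_{\rm lin})\le|\E e^{2\pi\mathrm if_{\rm lin}}|.
\]
Now apply \eqref{eq:bern} to each $x_i$.
The second claim follows from $\sin^2(\pi I_i)\ge I_i^2\sin^2(\pi\iota)/\iota^2$ and \eqref{eq:basic}.
\end{proof}

\section{Proof of the improved targeting bound}
\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Lemma~\ref{lem:ties} we may assume $a=b\le k/2$.

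\smallskip\noindent
\textbf{Step 1: prove the lower bound.}
For $b=0$ use the empty list.
Otherwise throw balls of weight $1$ until $b$ bins are occupied, and let $\tau$ be the number of throws.
It is a sum of independent geometric variables, with
\[
 \Var\tau=\sum_{i=0}^{b-1}\frac{i/k}{(1-i/k)^2}\le2\nu.
\]
Let $P=\max_h\Pr[\tau=h]$.
Adding an independent uniform variable on $[0,1]$ to $\tau$ gives a density bounded by $P$.
Any such density has variance at least that of the uniform law on an interval of length $1/P$.
So $\Var\tau+\frac1{12}\ge\frac1{12P^2}$, and $P\ge(1+24\nu)^{-1/2}$.
With the maximizing number $h$ of balls, $\Pr[X=b]\ge\Pr[\tau=h]=P$.

\smallskip\noindent
\textbf{Step 2: treat four bins.}
Consider two independent Bernoulli variables with means $\alpha$ and $\alpha'$.
Each value of their sum has probability at most $1-\alpha(1-\alpha)-\alpha'(1-\alpha')$.
For the value $1$ this reads $(1-\alpha-\alpha')^2\ge0$.
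For the value $0$ it reads $\alpha\alpha'\le\alpha^2+\alpha'^2$, and the value $2$ is symmetric.
Now take $k=4$ and $r=2$, so that $\rho=-1/3$ and $\gamma=1/3$.
Lemma~\ref{lem:var}(b) and (d) give
\[
 \Pr[X\ne2]\ge\E V_2
 =4\sum_{d\ge2}W_d\bigl(1+(-3)^{-d}-2\cdot3^{-d}\bigr)\ge\frac{32}9\,\delta^2.
\]
Suppose that $\Pr[X\ne2]<1/14$.
Then $\delta^2<9/448<1/49$, and $|\mu-\frac12|\le\frac14\E|X-2|<\frac1{28}$.
By \eqref{eq:basic}, $|I_i|\le5/7$ and $W_1>\frac14-\frac1{784}-\frac1{49}>0.22$.
Since $\sin^2(5\pi/7)/(5/7)^2>1.19$, Lemma~\ref{lem:trig} yields
\[
 0.62<\cos(2\pi/7)\le\cos(2\pi\delta)\le e^{-1/2}<0.61.
\]
This contradiction shows that $\omega(4,2)\le13/14$.

\smallskip\noindent
\textbf{Step 3: extract independent coins.}
The upper bound is trivial for $b\le1$, and for $(k,b)=(4,2)$ it follows from Step~2.
Let $b\ge2$ and form $q=\lfloor k/4\rfloor\ge1$ blocks of four bins.
Define $Y_g$ and $\mathcal S_4$ as in Appendix~\ref{app:var}; these definitions also make sense for $q=1$.
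Let $Z$ be the number of blocks with $Y_g=2$.

By Step~2, $\Pr[Y_g=2\mid\mathcal S_4]\le13/14$.
So given $\mathcal S_4$, we can generate the $Y_g$ independently as follows.
Draw $y_g$ from the conditional law of $Y_g$ given $Y_g\ne2$.
Independently, declare the block \emph{active} with probability $\frac{14}{13}\Pr[Y_g=2\mid\mathcal S_4]$.
An inactive block gets $Y_g=y_g$.
An active block gets $Y_g=2$ with probability $13/14$, and $Y_g=y_g$ otherwise.

Condition on $\mathcal S_4$, the $y_g$ and the set of active blocks, and let $R$ be the size of that set.
Then $X$ is a constant plus $\sum_{g\text{ active}}d_g\beta_g$.
Here $d_g=y_g-2$ is a nonzero integer, and the $\beta_g$ are independent Bernoulli variables of variance $u=13/196$.
If $R\ge1$, Fourier inversion and \eqref{eq:bern} bound the conditional probability of $X=b$ by
\[
 \int_{-\pi}^{\pi}\prod_{g\text{ active}}e^{-u(1-\cos d_g\theta)}\frac{d\theta}{2\pi}
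 \le\int_{-\pi}^{\pi}e^{-uR(1-\cos\theta)}\frac{d\theta}{2\pi}
 \le\int_{-\pi}^{\pi}\frac{d\theta/2\pi}{1+uR(1-\cos\theta)}
 =\frac1{\sqrt{1+2uR}}.
\]
The first inequality uses H\"older's inequality and periodicity.
The resulting bound is also true for $R=0$.
Since $Z\le R$ and $2u\ge1/8$, we obtain
\begin{equation}
 \Pr[X=b]\cdot\E\bigl[\sqrt{1+Z/8}\bigm|X=b\bigr]\le1.
 \label{eq:weighted}
\end{equation}

\smallskip\noindent
\textbf{Step 4: compute two moments of $Z$.}
From here on, expectations are conditional on $X=b$, which we may assume has positive probability.
The positive bins then form a uniform $b$-subset, whatever the weights are.
Put $b'=k-b$.
Using $q\ge(k-3)/4$ and $b'(b'-1)\ge k(k-2)/4$, we get
\[
 \zeta:=\E Z=\frac{6q\,b(b-1)\,b'(b'-1)}{k(k-1)(k-2)(k-3)}\ge\frac38\,\nu.
\]
We claim that $\E Z(Z-1)\le\zeta^2$.
If $b<4$, then $Z\le1$ and this is clear.
Otherwise $k\ge8$, and
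\[
 \frac{\E Z(Z-1)}{\zeta^2}
 =\frac{q-1}q\cdot\frac{(b-2)(b'-2)}{bb'}\cdot\frac{(b-3)(b'-3)}{(b-1)(b'-1)}
 \cdot\frac{k(k-1)(k-2)(k-3)}{(k-4)(k-5)(k-6)(k-7)}.
\]
The first factor is at most $\frac{k-4}k$.
The next two are largest at $b=b'$, so they are at most $(\frac{k-4}k)^2$ and $(\frac{k-6}{k-2})^2$.
The ratio is therefore at most
\[
 \frac{(k-1)(k-3)}{(k-2)^2}\cdot\frac{(k-4)(k-6)}{k(k-7)}\cdot\frac{(k-4)(k-2)}{k(k-5)},
\]
and each of these three factors is at most $1$ for $k\ge8$.

\smallskip\noindent
\textbf{Step 5: conclude.}
Write $\sqrt{1+z/8}-1=z\varphi(z)$, where $\varphi(z)=1/(8+\sqrt{8(8+z)})$ is convex and decreasing.
The size-biased law of $Z$ has mean $\E Z^2/\zeta\le1+\zeta$.
Jensen's inequality under this law gives
\[
 \E\sqrt{1+Z/8}\ge1+\zeta\varphi(1+\zeta)
 \ge1+\frac{\zeta}{9+\sqrt{9(9+\zeta)}}
 =\sqrt{1+\zeta/9}\ge\sqrt{1+\nu/24}.
\]
With \eqref{eq:weighted}, this proves the upper bound on $\omega$.
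Theorem~\ref{thm:opt} then gives \eqref{eq:new}.
\end{proof}

\section{A local limit theorem for arbitrary weights}
\label{app:llt}

\begin{lemma}
\label{lem:llt}
Along any sequence of bin numbers and weight lists with $s\to\infty$,
\[
 \sup_{a\in\mathbb Z}\Bigl|\sqrt{2\pi}\,s\Pr[X=a]-e^{-(a-\E X)^2/(2s^2)}\Bigr|\to0.
\]
\end{lemma}

\begin{proof}
Since $s\le k$, we have $k\to\infty$.
Put $\phi(t)=\E e^{\mathrm it(X-\E X)/s}$.

\smallskip\noindent
\textbf{Step 1: large blocks carry almost all the variance.}
Fix $r\ge2$.
By Lemma~\ref{lem:var}(a) and (b), $(1-1/r-o(1))s^2\le\E V_r\le s^2$.
Let $\Xi=\E[X\mid\mathcal S_r]-\E X$.
The law of total variance and Lemma~\ref{lem:var}(c) give
\[
 \E\Xi^2/s^2\le1/r+o(1),\qquad \E|V_r/s^2-1|\le1/r+o(1).
\]

\smallskip\noindent
\textbf{Step 2: prove pointwise convergence.}
Fix $t$.
Given $\mathcal S_r$, the centered $Y_g$ are independent and bounded by $r$.
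Let $v_g$ be their variances.
By Taylor's theorem, the characteristic function of the $g$th at $t/s$ is $e^{-t^2v_g/(2s^2)}+O_{r,t}(v_g/s^3)$.
All factors have modulus at most $1$, so the errors add in the product.
Hence
\[
 \phi(t)=\E\bigl[e^{\mathrm it\Xi/s}e^{-t^2V_r/(2s^2)}\bigr]+O_{r,t}(1/s).
\]
By Step~1, $\limsup|\phi(t)-e^{-t^2/2}|\le|t|/\sqrt r+t^2/(2r)$.
As $r$ is arbitrary, $\phi(t)\to e^{-t^2/2}$.

\smallskip\noindent
\textbf{Step 3: dominate and invert.}
For $r=2$, Step~1, Lemma~\ref{lem:var}(c) and Chebyshev's inequality give $\Pr[V_2<s^2/4]=O(s^{-2})$.
We have $1-\cos\theta\ge2\theta^2/\pi^2$ for $|\theta|\le\pi$.
So Lemma~\ref{lem:var}(d) and \eqref{eq:bern} give
\[
 |\phi(t)|\le\E e^{-V_2(1-\cos(t/s))}\le e^{-t^2/(2\pi^2)}+O(s^{-2})
 \qquad(|t|\le\pi s).
\]
The last term integrates to $O(1/s)$.
With Step~2 it follows that $\int_{-\pi s}^{\pi s}|\phi(t)-e^{-t^2/2}|\,dt\to0$.
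The lemma now follows from
$s\Pr[X=a]=\frac1{2\pi}\int_{-\pi s}^{\pi s}e^{-\mathrm it(a-\E X)/s}\phi(t)\,dt$.
\end{proof}

\section{The least variance at a given mean}
\label{app:least}

By Lemmas~\ref{lem:var}(a) and~\ref{lem:llt}, the attacker wants to minimize $\delta$ for given $\mu$.
We begin with small means.

\begin{lemma}
\label{lem:heavy}
Consider a sequence of bin numbers and weight lists with $\mu\to0$ and $k\mu\to\infty$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\delta^2=o(\mu)$, there are sets $H$ of balls with $|H|\sim k\mu$ such that
\[
 \Pr[f\ne\max(x_i,x_{i'})\mid x_i,x_{i'}]\to0,
\]
uniformly over distinct $i,i'\in H$ and the four values of $(x_i,x_{i'})$.
\item In all cases, $\delta^2\ge(1-o(1))\mu^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $-\ln\cos(2\pi\delta)=O(\delta^2)$ and $|\sin\pi x|\ge2\dist(x,\mathbb Z)$.
So Lemma~\ref{lem:trig} gives $\sum_i\dist(I_i,\mathbb Z)^2=o(k\mu)$.
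By \eqref{eq:basic}, $\sum_iI_i^2\sim k\mu$, and all $I_i$ lie in $[-o(1),1]$.
Thus the vector $(I_i)$ is at Euclidean distance $o(\sqrt{k\mu})$ from the indicator of $H_0=\{i:I_i>1/2\}$.
It follows that $|H_0|\sim k\mu$.
By Markov's inequality, we can delete $o(k\mu)$ elements of $H_0$ to get a set $H$ with $\min_{i\in H}I_i\to1$.

For $(x_i,x_{i'})=(0,0)$, the error probability is at most $\mu/(1-\eps)^2$.
For $(1,0)$ it is at most $(1-I_i)/(1-\eps)$, because $\E[f\mid x_i=1]\ge I_i$.
The case $(0,1)$ is symmetric.
Finally, $I_{i'}>0$ forces $w_{i'}>0$, so the error probability for $(1,1)$ is at most that for $(1,0)$.

(b) It suffices to consider subsequences with $\delta^2\le\mu^2$, where (a) applies.
For distinct $i,i'\in H$, let $f_{11},f_{10},f_{01},f_{00}$ be the conditional means of $f$ given $(x_i,x_{i'})$.
The coefficient of $\chi_{\{i,i'\}}$ is
\[
 \eps(1-\eps)(f_{11}-f_{10}-f_{01}+f_{00})=-(1+o(1))\eps.
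\]
Hence $\delta^2\ge W_2\ge(1-o(1))\binom{|H|}2\eps^2=(1-o(1))\mu^2/2$.
\end{proof}

\paragraph{Infinitely divisible laws.}
We use three classical facts \citep[see][Section~28]{billingsley1995}.
Infinitely divisible laws are closed under weak limits.
No nondegenerate bounded law is infinitely divisible.
Finally, an infinitely divisible $\xi$ with finite variance satisfies
\begin{equation}
 \E e^{\mathrm i\theta\xi}
 =\exp\Bigl(\mathrm i\theta\,\E\xi+\int\frac{e^{\mathrm i\theta u}-1-\mathrm i\theta u}{u^2}\,\Lambda(du)\Bigr)
 \label{eq:kolm}
\end{equation}
for a measure $\Lambda$ of total mass $\Var\xi$, where the integrand is extended continuously to $u=0$.

The first two facts show that $\sigma>0$ on $(0,1)$.
Replacing $(\beta,\xi)$ by $(1-\beta,1-\xi)$ shows that $\sigma(p)=\sigma(1-p)$.
The triangle inequality gives $|\sigma(p)-\sigma(p')|\le|p-p'|^{1/2}$.
For an upper bound, let $N_0$ be Poisson with mean $\lambda=-\ln(1-p)$ and put $\beta=\one\{N_0\ge1\}$.
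Then $\Cov(\beta,N_0)=\lambda(1-p)$.
Taking for $\xi$ the linear regression of $\beta$ on $N_0$ gives
\begin{equation}
 \sigma(p)^2\le p(1-p)+(1-p)^2\ln(1-p).
 \label{eq:poisson}
\end{equation}

\begin{lemma}
\label{lem:least}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every weight list satisfies $\delta^2\ge\sigma(\mu)^2-1/(4k)$.
\item For $p\in(0,1)$ there are lists, one for each $k$, with $\mu\to p$ and $\delta\to\sigma(p)$ as $k\to\infty$.
\item $\sigma(p)^2\sim p^2/2$ as $p\to0$, and $\frac5{23}<\sigma(\frac12)\le\frac12\sqrt{1-\ln2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Realize $x_i=\one\{N_i\ge1\}$ with independent Poisson variables $N_i$ of mean $\lambda=-\ln(1-\eps)\ge\eps$.
Then $\Cov(f,N_i)=\lambda(1-\eps)I_i$.
The variable $\xi=\mu+(1-\eps)\sum_iI_i(N_i-\lambda)$ is infinitely divisible, and
\[
 \sigma(\mu)^2\le\E(f-\xi)^2=\mu(1-\mu)-\lambda(1-\eps)^2\sum_iI_i^2
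 \le\delta^2+\eps W_1\le\delta^2+\frac1{4k}.
\]

(b) Fix $\eta>0$ and take $(\beta,\xi)$ in \eqref{eq:sigma} with $\E(\beta-\xi)^2<\sigma(p)^2+\eta$.
After adding a small independent Gaussian, we may assume that $\xi$ has no atoms.
Choose $t$ with $\Pr[\xi>t]=p$.
Replacing $\beta$ by $\one\{\xi>t\}$ does not decrease $\E\beta\xi$, so the inequality persists.

In \eqref{eq:kolm}, approximate $\Lambda$ weakly by finitely supported measures on $\mathbb R\setminus\{0\}$ of the same mass.
This exhibits $\xi$ as a limit, in law and in second moment, of finite sums $u_0+\sum_{i\ge1}u_iN_i$ with independent Poisson variables $N_i$ of means $\lambda_i$.
For one such sum, take $\lfloor k\lambda_i\rfloor$ balls of weight $u_i$ for each $i\ge1$, and $k^2$ balls of weight $(u_0-t)/k$.
Let $\xi_k$ be $t$ plus the total of bin $1$.
As $k\to\infty$, $\xi_k$ converges to the given sum in law and in second moment.

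A diagonal choice therefore gives lists with $\xi_k\to\xi$ in the same sense.
Now $f=\one\{\xi_k>t\}$, and $\xi_k$ is affine in the $x_i$.
Since $\xi$ has no atom at $t$ and the $\xi_k^2$ are uniformly integrable, we get $\mu\to p$ and
\[
 \delta^2\le\E(f-\xi_k)^2\to\E(\one\{\xi>t\}-\xi)^2<\sigma(p)^2+\eta.
\]
A second diagonal choice, with $\eta\to0$, gives $\limsup\delta\le\sigma(p)$.
Part (a) and the continuity of $\sigma$ give $\liminf\delta\ge\sigma(p)$.

(c) The right side of \eqref{eq:poisson} is $p^2/2+O(p^3)$ near $0$ and equals $(1-\ln2)/4$ at $1/2$.
This gives both upper bounds.
If $p\to0$, then (b) with $k$ large enough in terms of $p$ gives lists with $\mu\sim p$, $k\mu\to\infty$ and $\delta\sim\sigma(p)$.
Lemma~\ref{lem:heavy}(b) then yields $\sigma(p)^2\ge(1-o(1))p^2/2$.

Finally, apply Lemma~\ref{lem:trig} to the lists of (b) for $p=1/2$.
By \eqref{eq:basic} we may take $\iota\to1/2$.
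In the limit, $\sigma=\sigma(1/2)$ satisfies $\cos(2\pi\sigma)\le\exp(8\sigma^2-2)$.
For $\sigma\le5/23$ the left side exceeds $0.203$ and the right side is below $0.198$.
So $\sigma>5/23$.
\end{proof}

\section{Proof of the exact asymptotics}
\label{app:asym}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
The properties of $\sigma$ were proved in Appendix~\ref{app:least}.
By symmetry, assume $a=b\le k/2$.
Every sequence of pairs $(k,b)$ with $k\to\infty$ has a subsequence in one of the following regimes, so it suffices to prove the formula in each.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item $b/k\to p\in(0,1/2]$.
\item $b/k\to0$ and $b^2/k\to\infty$.
\item $b^2/(2k)\to\lambda\in[0,\infty)$.
\end{enumerate}
In (R1) and (R2), $k\sigma(b/k)^2\to\infty$, and we must show that $\omega(k,b)\sim(2\pi k\sigma(b/k)^2)^{-1/2}$.
In (R3), $k\sigma(b/k)^2\to\lambda$, and we must show that $\omega(k,b)\to\Pi(\lambda)$.
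For $\lambda=0$ this follows from Theorem~\ref{thm:two}.
We therefore assume $\lambda>0$, so that $b\to\infty$ in every regime.

\smallskip\noindent
\textbf{Step 1: locate the mean.}
In Steps~1--3, take lists with $\Pr[X=b]\sim\omega(k,b)$.
The lower bound of Theorem~\ref{thm:two} shows that $b\Pr[X=b]\to\infty$.
By Lemma~\ref{lem:var}(a), $s^2\le2k\mu$, so Chebyshev's inequality gives $\Pr[X=b]\le2k\mu/(k\mu-b)^2$.
If $|k\mu-b|\ge\eta b$ held along a subsequence for a fixed $\eta>0$, this would be $O(1/b)$.
Hence $k\mu\sim b$.

\smallskip\noindent
\textbf{Step 2: prove the upper bound in (R1) and (R2).}
We have $s^2\sim k\delta^2\ge(1-o(1))\,k\sigma(b/k)^2$.
In (R1) this follows from Lemma~\ref{lem:least}(a).
In (R2) it follows from Lemmas~\ref{lem:heavy}(b) and~\ref{lem:least}(c).
Lemma~\ref{lem:llt} gives $\Pr[X=b]\le(1+o(1))/(\sqrt{2\pi}\,s)$, as required.

\smallskip\noindent
\textbf{Step 3: prove the upper bound in (R3).}
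By Theorem~\ref{thm:two}, $\Pr[X=b]$ is bounded away from zero, so $s=O(1)$ by Lemma~\ref{lem:llt}.
Thus $\delta^2=O(1/k)=o(\mu)$, and Lemma~\ref{lem:heavy}(a) supplies a set $H$ with $|H|\sim b$.

Fix $r\ge2$ and form $q$ blocks of $r$ bins.
Call a block \emph{double} if it contains exactly two balls of $H$, and let $Z$ be the number of double blocks.
Then
\begin{align*}
 \E Z&=q\tbinom{|H|}2(r/k)^2(1-r/k)^{|H|-2}\to r\lambda,\\
 \E Z(Z-1)&=q(q-1)\tbinom{|H|}2\tbinom{|H|-2}2(r/k)^4(1-2r/k)^{|H|-4}\to(r\lambda)^2.
\end{align*}
Hence $\limsup\E|Z/r-\lambda|\le\sqrt{\lambda/r}$.

Form $X'$ from $X$ by replacing $Y_g$, in each double block, by the number of its bins that contain a ball of $H$.
Take a union bound over the block, the two balls, their bins, and a bin of the block on which the two counts disagree.
By Lemma~\ref{lem:heavy}(a),
\[
 \Pr[X\ne X']\le q\tbinom{|H|}2r^3k^{-2}\cdot o(1)=o(1).
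\]
Given $\mathcal S_r$, the double blocks contribute $2Z-\mathrm{Bin}(Z,1/r)$ to $X'$, independently of the other blocks.
So $\Pr[X'=b\mid\mathcal S_r]$ is at most the largest atom of $\mathrm{Bin}(Z,1/r)$.
The total variation distance between $\mathrm{Bin}(z,\alpha)$ and the Poisson law of mean $z\alpha$ is at most $z\alpha^2$ \citep{lecam1960}.
That atom is therefore at most $\Pi(Z/r)+Z/r^2$.
Also, $\Pi$ is $1$-Lipschitz, because two Poisson laws differ in total variation by at most the difference of their means.
Therefore
\[
 \limsup\Pr[X=b]\le\Pi(\lambda)+\sqrt{\lambda/r}+\lambda/r.
\]
Now let $r\to\infty$.

\smallskip\noindent
\textbf{Step 4: prove the lower bound in (R1).}
Start from the lists of Lemma~\ref{lem:least}(b), and take $w^*>\sum_i|w_i|$.
If $\E X<b$, add balls of weight $w^*$ one at a time.
If $\E X>b$, add balls of weight $-w^*$ instead.
Each ball changes $\E X$ by at most $1$, and $\E X$ moves monotonically toward $k$ or $0$.
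So we can stop with $|\E X-b|\le1$.
The function $f$ changes monotonically and its mean changes by $o(1)$.
It therefore moves by $o(1)$ in $L^2$, and still $\delta\to\sigma(p)$.
Lemmas~\ref{lem:var}(a) and~\ref{lem:llt} give $\Pr[X=b]\sim(2\pi k\sigma(p)^2)^{-1/2}$.

\smallskip\noindent
\textbf{Step 5: prove the lower bound in (R2) and (R3).}
Use $h$ balls of weight $1$.
In (R2), choose $h$ with $|\E X-b|\le1$.
Then $h\sim b$, and
\[
 \delta^2\le\E\Bigl(f-\sum_ix_i\Bigr)^2=\frac{h^2}{2k^2}(1+o(1))\sim\frac{\mu^2}2.
\]
With Lemma~\ref{lem:heavy}(b) this gives $s^2\sim b^2/(2k)\sim k\sigma(b/k)^2$, and Lemma~\ref{lem:llt} finishes this case.

In (R3), let $j$ attain the maximum defining $\Pi(\lambda)$, and put $h=b+j$.
Counting the allocations with $j$ pairs and $b-j$ single balls gives
\[
 \Pr[X=b]\ge\frac{h!}{j!\,2^j\,(h-2j)!}\cdot\frac{k(k-1)\cdots(k-b+1)}{k^h}
 \to\frac{\lambda^je^{-\lambda}}{j!}=\Pi(\lambda).\qedhere
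\]
\end{proof}

\section{Proof of the comparison}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{thm:two}, $\omega(k,a)=1$ if $b\le1$ and $\omega(k,a)<1$ otherwise.
This proves (a), and $\omega(4,2)\le13/14$ proves (b).

In (c) there is a single class, of size $L$.
Stirling's formula gives the estimate for $1/N$.
Theorem~\ref{thm:asym} gives $\omega(L,L/2)\sim1/(\sigma(1/2)\sqrt{2\pi L})$ and $(1-\ln2)^{-1/2}\le\kappa<2.3$.

For (d), exactly $\prod_T\binom{|T|}{a_T}$ targets have a given vector $(a_T)_T$, which yields both product formulas.
To estimate $\bar\omega(k)$, put $t=\ln\ln k$.
Uniformly for $t\sqrt k\le b\le k/t$, Theorem~\ref{thm:asym} gives $\omega(k,b)\sim\sqrt{k/\pi}\,/b$.
These terms sum to $(\frac12+o(1))\sqrt{k/\pi}\,\ln k$.
Smaller $b$ contribute $O(t\sqrt k)$.
By Theorem~\ref{thm:two}, the range $k/t<b\le k/2$ contributes $O(\sqrt k\ln t)$.
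Each $b<k/2$ arises from two values of $a$, which gives the claim.
\end{proof}

\end{document}
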